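# The Price of a Universal Discriminator on Large Alphabets: A Minimax Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model is usually selected by giving each candidate a score computed from data and keeping the best one. Likelihood, minimum distance estimators, and adversarial losses with an unrestricted discriminator all work this way. The classical estimators that tolerate misspecification for every finite class work differently: they compare candidates in pairs. Are such comparisons necessary, and how much is lost without them?

We answer both questions for distributions on $k$ symbols. Suppose that there are $n$ samples and $M$ candidates, one of which is within $\ell_1$ distance $\gamma$ of the truth. We prove that the best high-probability error of **any** score is, up to logarithmic factors,
$$\gamma+\sqrt{\gamma\min\{1,\sqrt{k/n}\}}+\sqrt{\min\{k,\log M\}/n}.$$
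Pairwise tests avoid the middle term. As a consequence, a constant-factor guarantee with small excess error $\varepsilon$ costs a score $\widetilde\Theta(k/\varepsilon^2)$ samples even for two candidates. This is as many as are needed to learn the whole distribution. On very large alphabets the middle term is exactly of order $\sqrt{\gamma\log k}$, and smoothed likelihood is an optimal score. We also determine, up to constants, the error of the total variation projection of the empirical distribution.

## 1 Introduction

Distribution learning asks for a member of a class $\mathcal Q$ that is close to an unknown distribution $p$, given a sample $X$ from $p$. The most common approach minimizes a *score* $s(q,X)$ over $q\in\mathcal Q$. Maximum likelihood is one example. So are minimum distance estimators (Beran, 1977; Lindsay, 1994) and $f$-GANs with an unrestricted discriminator (Nowozin et al., 2016). A leaderboard that assigns each model one number from held-out data is another. In each case the number given to a candidate does not depend on its competitors.

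Likelihood is statistically optimal for a finite class that contains $p$, but a slight misspecification can ruin it. The established remedy replaces scores by tests between pairs of candidates (Yatracos, 1985; Devroye and Lugosi, 2001; Birgé, 2006; Baraud et al., 2017). In adversarial language, the discriminator is built from the generator class. If the best of $M$ candidates has error $\gamma$, these tests give error $O(\gamma+\sqrt{\log M/n})$ on any domain.

Two questions remain. First, can some score match this guarantee, so that a single discriminator serves every class? Second, does the standard robust score, the total variation distance to the empirical distribution, gain anything from a small class?

Existing tools do not decide these questions. The usual analysis of a minimum distance estimator applies the triangle inequality. On $k$ symbols it gives $\gamma+O(\sqrt{k/n})$, whatever the class. In the other direction, distances between distributions are known to be hard to estimate (Valiant and Valiant, 2011; Arora et al., 2017). But a score only has to *rank* the candidates, which can be much easier. For example, likelihood ranks $p$ above an $\varepsilon$-far candidate after $O(1/\varepsilon^2)$ samples, while testing identity to $p$ can take $\sqrt k/\varepsilon^2$.

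### 1.1 Our Contribution

Throughout, write
$$\eta=\sqrt{k/n},\qquad \zeta=\sqrt{\min\{k,\log M\}/n}.$$
We allow a score to be an arbitrary function of the candidate and the sample. It need not be symmetric, continuous or efficiently computable.

**Theorem 1 (Informal Statement of Corollaries 1 and 2).** *Up to logarithmic factors, the best high-probability error of a score is $\min\{1,\gamma+\sqrt{\gamma\min\{1,\eta\}}+\zeta\}$. When $k$ exceeds a fixed power of $n/\gamma$, it is $\min\{1,\sqrt{\gamma\log k}+\zeta\}$ up to constants. For small $\varepsilon$, a score needs $\widetilde\Theta(k/\varepsilon^2)$ samples to guarantee error $O(\gamma)+\varepsilon$.*

The answer to the first question is therefore negative. To our knowledge, no earlier lower bound separates all scores from pairwise tests. Our lower bounds use only two candidates, and larger classes raise their failure probability to a constant (Theorem 6).

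The second question has a positive answer.

**Theorem 2 (Informal Statement of Theorem 7).** *The worst-case expected error of the total variation projection is $\Theta\big(\min\{1,\gamma+\sqrt{\eta(\gamma+\zeta+\eta^2)}\}\big)$.*

**Table 1.** Order of the error when $k\le n$.

| Method | Error | Reference |
|---|---|---|
| Pairwise tests | $\gamma+\zeta$ | Yatracos (1985) |
| Total variation projection, previous bound | $\gamma+\eta$ | triangle inequality |
| Total variation projection, exact | $\gamma+\sqrt{\eta\gamma}+\sqrt{\eta\zeta}+\eta^{3/2}$ | Theorem 7 |
| Best score, up to logarithms | $\gamma+\sqrt{\eta\gamma}+\zeta$ | Corollary 1 |

Section 2 discusses earlier work and Section 3 defines the problem. Section 4 gives the minimax error of scores, and Section 5 treats the total variation projection. Complete proofs are in the appendices.

## 2 Related Work

Yatracos (1985) and Devroye and Lugosi (2001) obtain error $3\gamma+O(\sqrt{\log M/n})$ from the sets on which one candidate exceeds another. Bousquet et al. (2019) show that the factor 3 is optimal for rules that output a member of the class. The search for a robust and universal substitute for maximum likelihood led to T-estimators (Birgé, 2006) and $\rho$-estimators (Baraud et al., 2017), both of which are pairwise. This literature shows that particular scores fail, but it leaves room for a better score.

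For adversarial training, Arora et al. (2017) show that the values of the Jensen–Shannon and Wasserstein losses do not generalize. Positive results match the discriminator to the generator class or to its smoothness (Bai et al., 2019; Stéphanovitch et al., 2023). Bernton et al. (2019) ask whether a minimum Wasserstein estimator inherits the slow rate of the empirical measure, and Lee et al. (2022) note that a small generator class might improve on that rate. Theorem 7 answers the corresponding question for total variation. Haghtalab et al. (2019) study losses for calibrated candidates, and Aiyer et al. (2026) study which metrics of generative models can be evaluated from samples.

The closest lower bounds concern distance estimation and tolerant testing (Valiant and Valiant, 2011; Jiao et al., 2018; Canonne et al., 2022). In particular, the quantity $\sqrt{\gamma\eta}$ appears as a tolerant testing radius in Canonne et al. (2022). We borrow moment matching by polynomial duality from this line of work (see also Wu and Yang, 2016). Those arguments fix a candidate and vary the truth. A ranking lower bound needs two candidates for the *same* truth, and it must handle their dependence.

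Several other ingredients have precedents. Guruswami et al. (2008) use noise to analyze orderings of a product space. Liu et al. (2020) use the form of reverse hypercontractivity that we need. Our upper bound combines clipping (Huber, 1964) with the standard exponential-moment analysis of likelihood (e.g., Zhang, 2006). Diakonikolas et al. (2018) use the curvature of the expected empirical total variation to test uniformity.

## 3 Preliminary

### 3.1 Agnostic Distribution Learning

Let $\Delta_k$ be the set of distributions on $[k]$, and let $\|\cdot\|$ be the $\ell_1$ norm. We assume $k,M\ge2$ and $\gamma\in[0,1]$. The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to positive absolute constants.

An *instance* is a pair $(p,\mathcal Q)$ with $p\in\Delta_k$ and $\mathcal Q\subset\Delta_k$, where $|\mathcal Q|\le M$. Its approximation error is $\mathrm{opt}=\min_{q\in\mathcal Q}\|q-p\|$. The sample $X=(X_1,\dots,X_n)$ is i.i.d. from $p$, and $\hat p$ is its empirical distribution.

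**Fact 1** (Devroye and Lugosi, 2001; Assouad's lemma, see Tsybakov, 2009). *Pairwise tests select a candidate with error at most $3\,\mathrm{opt}+C\sqrt{\log(M/\delta)/n}$ with probability $1-\delta$. Conversely, every selection rule has an instance with $\mathrm{opt}=0$ on which its error is at least $c\min\{1,\zeta\}$ with probability at least $c$.*

### 3.2 Scores

**Definition 1.** A *score* is a function $s:\Delta_k\times[k]^n\to\mathbb R\cup\{+\infty\}$. Its error on an instance is
$$\mathrm{err}=\max\Big\{\|q-p\|:\ q\in\operatorname*{argmin}_{q'\in\mathcal Q}s(q',X)\Big\}.$$
The minimax error $\mathcal R=\mathcal R(n,k,M,\gamma,\delta)$ is the infimum of those $\varepsilon$ for which some score satisfies $\mathbb P(\mathrm{err}>\varepsilon)\le\delta$ on every instance with $\mathrm{opt}\le\gamma$.

A score may be tuned to $n,k,M,\gamma,\delta$, but it may not depend on $\mathcal Q$. This covers every adversarial loss whose discriminator class is fixed, or depends only on the data and on the candidate being scored.

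Our lower bounds for general scores use a finitely supported prior that does not depend on the score. They therefore extend to scores with a shared random seed, by conditioning on the seed. They also do not rely on ties. On a finite set, a score followed by a class-independent tie-breaking order is again a score.

## 4 The Minimax Error of Scores

We first describe the hard instances, then state the results and explain the analysis.

### 4.1 Block Instances

Let $(T,A,B)$ be a finitely supported random triple of distributions on $m$ symbols. We think of $T$ as the truth, $A$ as an accurate model and $B$ as an inaccurate one. Both $A$ and $B$ take values in a finite set $\mathcal V$, and they are conditionally independent given $T$.

Take $J$ independent copies $(T_j,A_j,B_j)$, where $Jm\le k$, and set
$$p=\tfrac1J(T_1,\dots,T_J).$$
Thus $p$ picks a block $j$ uniformly and then draws a symbol of that block from $T_j$. Given all the triples, $X$ is an i.i.d. sample from $p$.

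**Assumption 1 (Block instances).** For some $g\in(0,1/4]$ and $\rho,h>0$:

1. $\mathbb P(A\ne T)\le g$, and $\|v-T\|\le2\rho$ for all $v\in\mathcal V$.
2. $\mathbb P(\|B-T\|\ge h)\ge1/2$.
3. The laws of $((A_j)_j,X)$ and $((B_j)_j,X)$ are within total variation distance $g/16$.
4. $J\ge(8/g)\log(64/g)$.

The third condition says that the accurate and inaccurate models look alike when each is examined alone against the data. A pairwise test examines them together and can still separate them.

**Proposition 1.** *Under Assumption 1, every score has an instance with at most two candidates such that $\mathrm{opt}\le8g\rho$ and $\mathbb P(\mathrm{err}\ge h/4)\ge g/16$.*

### 4.2 Main Results

We begin with the score that attains the minimax error. Put $\tilde q_x=q_x+1/k$ and $\tilde y_x=\hat p_x+1/k$, and let $\mathrm{clip}_\tau$ be the projection onto $[-\tau,\tau]$. Define
$$s_\tau(q,X)=\sum_{x=1}^k\int_{\tilde y_x}^{\tilde q_x}\mathrm{clip}_\tau\Big(1-\frac{\tilde y_x}{u}\Big)\,du .$$
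Without clipping, this is the smoothed likelihood score $s_\infty(q,X)=\sum_x\tilde y_x\log(\tilde y_x/\tilde q_x)$.

**Theorem 3 (Upper Bound).** *Let $\mathrm{opt}\le\gamma$ and $\zeta_\delta=\sqrt{\log(2M/\delta)/n}$. Each of the following holds with probability at least $1-\delta$.*

*(a) If $\tau:=16\sqrt{k\log(4k/\delta)/n}\le1$, then $s_\tau$ has*
$$\mathrm{err}\le16\gamma+4\sqrt{\tau\gamma}+140\min\{\zeta_\delta,\tau\}.$$

*(b) For all $n$ and $k$, with $\Lambda=1+\log(k+1)$, the score $s_\infty$ has*
$$\mathrm{err}^2\le8\Lambda\big(\gamma+\log(2/\delta)/n\big)+16\zeta_\delta^2.$$

Neither score needs to know $\gamma$ or $M$. The next two theorems show that the square-root dependence on $\gamma$ is unavoidable.

**Theorem 4 (Lower Bound on All Alphabets).** *Let $\rho=\frac14\min\{1,\eta\}$ and $D=\lceil2\log_2k\rceil$, and suppose that $100(\log k)/k\le g\le1/4$. Every score has an instance with at most two candidates such that*
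$$\mathrm{opt}\le8g\rho\qquad\text{and}\qquad\mathbb P\Big(\mathrm{err}\ge\frac{\rho\sqrt g}{24D}\Big)\ge\frac g{16}.$$

**Theorem 5 (Lower Bound on Very Large Alphabets).** *Let $\gamma>0$ and $k\ge(Cn/\gamma)^4$. Every score has an instance with at most two candidates such that*
$$\mathrm{opt}\le\gamma\qquad\text{and}\qquad\mathbb P\Big(\mathrm{err}\ge c\min\{1,\sqrt{\gamma\log k}\}\Big)\ge\frac\gamma{128}.$$

**Corollary 1 (Minimax Error).**

*(a) If $\delta\le c/k$, then up to factors polynomial in $\log(k/\delta)$, the minimax error $\mathcal R$ equals*
$$\min\Big\{1,\ \gamma+\sqrt{\gamma\min\{1,\eta\}}+\zeta\Big\}.$$

*(b) If $\gamma\ge\log(2/\delta)/n$, $\delta\le c\gamma$ and $k\ge(Cn/\gamma)^4$, then*
$$\mathcal R\asymp\min\Big\{1,\ \sqrt{\gamma\log k}+\sqrt{(\log M)/n}\Big\}.$$

**Corollary 2 (Scoring Is as Hard as Learning).** *Fix $K\ge1$. Let $k$ be sufficiently large in terms of $K$, and let $\varepsilon\le c/(K\log^2k)$. Suppose that a score has $\mathrm{err}\le K\,\mathrm{opt}+\varepsilon$ with probability at least $1-c/(K\log k)^2$ on all instances with at most two candidates. Then*
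$$n\gtrsim\frac{k}{K^2\varepsilon^2\log^4k}.$$

**Remark 1.** With $K=3$, a pairwise test meets the requirement of Corollary 2 using $O(\varepsilon^{-2}\log\log k)$ samples. On the other hand, $O(k/\varepsilon^2)$ samples suffice to learn $p$ outright, and then the score $\|q-\hat p\|$ meets it. The lower bound is therefore tight up to logarithms.

**Remark 2.** For binary sequences of length $H$, we have $\log k\asymp H$. By Theorem 5, any score can prefer a model with constant error to one with error $1/H$, unless the sample size is exponential in $H$. On a countably infinite alphabet, no score is an agnostic PAC learner for two candidates with any finite approximation factor.

### 4.3 Toward a Ranking Analysis

**Estimation-based analysis.** The standard argument shows that two quantities cannot be told apart because they produce the same law of observations. For ranking, this is not enough. If $U$ is uniform on $\{0,\dots,N-1\}$, then $U$ and $U+1\bmod N$ have the same law. Yet the first is smaller with probability $1-1/N$. Our candidates are strongly dependent, so a score might exploit a similar cyclic structure.

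**Ranking analysis.** We proceed in two steps.

**Step (I): remove cyclic structure.** In each candidate, we replace each block with probability $g$ by a uniform element of $\mathcal V$. This adds only $O(g\rho)$ to the approximation error. Conditionally on the data, the blocks remain independent. The replacement then bounds the correlation between any function of one candidate and any function of the other by $\sqrt{1-g}$. Hence, with probability $\Omega(g)$, the accurate candidate scores above the median while the inaccurate one scores below it. This proves Proposition 1.

**Step (II): make two models look alike.** We construct $B$ so that $T$ is one step of a martingale started at $B$. The step has length $h$, but it changes the *law* of the model by only $O(h^2)$. We can therefore give $A$ the law of $B$ by modifying $T$ on an event of probability about $h^2$. This gap between $h$ and $h^2$ produces the square root.

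When a block receives many samples, higher moments must be matched as well.

**Proposition 2.** *With $\rho,D,g$ as in Theorem 4, Assumption 1 can be satisfied with $m=2$, $J=\lfloor k/2\rfloor$, $h\ge\rho\sqrt g/(6D)$ and $|\mathcal V|\le6D/\sqrt g$.*

When a block receives at most one sample, first moments suffice. The martingale can then reveal a string of $L$ letters before it restarts, which reduces the modification probability to $h^2/L$.

**Proposition 3.** *Let $L,r\ge1$ be integers and $1/(Lr^2)\le g\le1/4$. Suppose that $J\ge\max\{8n^2/g,\ (8/g)\log(64/g)\}$ and $J2^L\le k$. Then Assumption 1 can be satisfied with $m=2^L$, $\rho=1$, $h=1/r$ and $|\mathcal V|\le2r2^L$.*

### 4.4 Extension: When Constant Confidence Suffices

The failure probability in Theorem 5 cannot be an absolute constant with two candidates. To see this, let $\gamma\le\delta$ and score by the likelihood of only $n'=\lfloor\delta/\gamma\rfloor\le n$ samples. With probability $1-\delta/2$, these can be coupled to samples from the best candidate. The usual realizable bound then gives error $O(\gamma+\sqrt{\gamma\log(M/\delta)/\delta})$.

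This method deteriorates as $M$ grows. The next result shows that larger classes defeat every score.

**Theorem 6.**

*(a) For every $\gamma>0$ there are numbers $M(\gamma)$ and $C(\gamma)$ with the following property. If $k\ge C(\gamma)n^2$, every score has an instance with at most $M(\gamma)$ candidates, $\mathrm{opt}\le\gamma$ and $\mathbb P(\mathrm{err}\ge1/4)\ge0.3$.*

*(b) The conclusion of Corollary 2 also holds if the score succeeds with probability $3/4$ on all instances with $\log|\mathcal Q|\le CK^3\log^4k$.*

The class size in (a) does not depend on $n$, so pairwise tests have error $3\gamma+o(1)$ on these instances. In (b), with $K=3$, they need only $O(\varepsilon^{-2}\log^4k)$ samples.

## 5 Beyond Optimal Scores: The Total Variation Projection

We now consider the score
$$s(q,X)=\|q-\hat p\|=\max_{f:[k]\to[-1,1]}\big(\mathbb E_qf-\mathbb E_{\hat p}f\big).$$
It is the adversarial loss with an unrestricted bounded discriminator.

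**Theorem 7.** *For all $n\ge1$, $k,M\ge2$ and $\gamma\in[0,1]$, this score satisfies*
$$\sup_{(p,\mathcal Q):\ |\mathcal Q|\le M,\ \mathrm{opt}\le\gamma}\mathbb E[\mathrm{err}]\ \asymp\ \min\Big\{1,\ \gamma+\sqrt{\eta\,(\gamma+\zeta+\eta^2)}\Big\}.$$

The proof shows that moving a distance $\varepsilon\le\eta$ away from $p$ can cost as little as $\varepsilon^2/\eta$ in expected score. A wrong candidate can recover this cost in three ways:

- It gains up to $\gamma$ from the misspecification of its competitor.
- It gains up to $\zeta$ by fitting noise.
- It gains up to $\eta^2$ on rare symbols, whose counts have different means and medians.

**Remark 3.** When $p\in\mathcal Q$ and $\log M\le k$, the number of samples needed for a small expected error $\varepsilon$ is
$$\Theta\Big(\frac{k}{\varepsilon^{4/3}}+\frac{\sqrt{k\log M}}{\varepsilon^2}\Big).$$
This improves on the bound $k/\varepsilon^2$ from the triangle inequality. By Corollary 1, when $k\le n$ the term $\sqrt{\eta\gamma}$ is necessary for every score, up to logarithms. The score $s_\tau$ removes the other two excess terms.

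## 6 Conclusion

We have determined the cost of judging candidates one at a time. Without misspecification there is no cost. With misspecification, a constant-factor guarantee requires nearly enough data to learn the distribution with no model at all. Robust learning from fewer samples must use a loss that depends on the class.

Some gaps remain. Corollary 1(a) is tight only up to logarithms, and Corollary 2 assumes that $\varepsilon$ is at most of order $1/\log^2k$. We also have not determined the minimax error at constant confidence for a fixed small number of candidates.

## References

- S. Aiyer, Y. Mansour, S. Moran, H. Shao. A theoretical framework for statistical evaluability of generative models. Preprint, 2026.
- S. Arora, R. Ge, Y. Liang, T. Ma, Y. Zhang. Generalization and equilibrium in generative adversarial nets. *ICML*, 2017.
- Y. Bai, T. Ma, A. Risteski. Approximability of discriminators implies diversity in GANs. *ICLR*, 2019.
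- Y. Baraud, L. Birgé, M. Sart. A new method for estimation and model selection: $\rho$-estimation. *Invent. Math.*, 2017.
- R. Beran. Minimum Hellinger distance estimates for parametric models. *Ann. Statist.*, 1977.
- E. Bernton, P. Jacob, M. Gerber, C. Robert. On parameter estimation with the Wasserstein distance. *Inf. Inference*, 2019.
- L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, 2006.
- O. Bousquet, D. Kane, S. Moran. The optimal approximation factor in density estimation. *COLT*, 2019.
- C. Canonne, A. Jain, G. Kamath, J. Li. The price of tolerance in distribution testing. *COLT*, 2022.
- L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- I. Diakonikolas, T. Gouleakis, J. Peebles, E. Price. Sample-optimal identity testing with high probability. *ICALP*, 2018.
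- V. Guruswami, R. Manokaran, P. Raghavendra. Beating the random ordering is hard. *FOCS*, 2008.
- N. Haghtalab, C. Musco, B. Waggoner. Toward a characterization of loss functions for distribution learning. *NeurIPS*, 2019.
- P. Huber. Robust estimation of a location parameter. *Ann. Math. Statist.*, 1964.
- J. Jiao, Y. Han, T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Trans. Inf. Theory*, 2018.
- J. Lee, H. K. Kwon, M. Chae. Rates of convergence for nonparametric estimation of singular distributions using generative adversarial networks. arXiv:2202.02890, 2022.
- B. Lindsay. Efficiency versus robustness: the case for minimum Hellinger distance and related methods. *Ann. Statist.*, 1994.
- J. Liu, R. van Handel, S. Verdú. Second-order converses via reverse hypercontractivity. *Math. Stat. Learn.*, 2020.
- E. Mossel, K. Oleszkiewicz, A. Sen. On reverse hypercontractivity. *Geom. Funct. Anal.*, 2013.
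- S. Nowozin, B. Cseke, R. Tomioka. $f$-GAN: training generative neural samplers using variational divergence minimization. *NeurIPS*, 2016.
- I. Shevtsova. On the absolute constants in the Berry–Esseen type inequalities for identically distributed summands. Preprint, 2011.
- A. Stéphanovitch, E. Aamari, C. Levrard. Wasserstein GANs are minimax optimal distribution estimators. arXiv:2311.18613, 2023.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- G. Valiant, P. Valiant. The power of linear estimators. *FOCS*, 2011.
- Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*, 2016.
- Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 1985.
- T. Zhang. From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.*, 2006.

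## A Proof of Results in Section 4

### A.1 Proof of Proposition 1

Replace each $A_j$ and each $B_j$, independently with probability $g$, by an independent uniform element of $\mathcal V$. Call the results $\tilde A_j$ and $\tilde B_j$. The candidates are $a=\frac1J(\tilde A_j)_j$ and $b=\frac1J(\tilde B_j)_j$.

**Distances.** The events $\{\tilde A_j\ne T_j\}$ are independent, and each has probability at most $2g$. By the Chernoff bound and conditions 1 and 4,
$$\mathbb P(\|a-p\|>8g\rho)\le e^{-2gJ/3}\le g/64.\tag{1}$$
The events $\{\|\tilde B_j-T_j\|\ge h\}$ are independent, and each has probability at least $3/8$. By Hoeffding's inequality,
$$\mathbb P(\|b-p\|<h/4)\le e^{-J/32}\le g/64.\tag{2}$$

**Medians.** For each possible sample $x$, let $\theta_x$ be a median of $s(a,x)$ given $X=x$. Put
$$\phi=\mathbf 1\{s(a,X)\ge\theta_X\},\qquad\psi=\mathbf 1\{s(b,X)\le\theta_X\},\qquad u_x=\mathbb E[\psi\mid X=x].$$
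Then $\mathbb E[\phi\mid X=x]\ge1/2$. The same replacement channel was applied to both candidates. By condition 3, the laws of $(a,X)$ and $(b,X)$ are therefore within $g/16$ in total variation. Hence
$$\mathbb E u_X\ge\mathbb P(s(a,X)\le\theta_X)-g/16\ge1/2-g/16.\tag{3}$$

**Correlation.** Condition on $X=x$. The likelihood of $x$ is a product over $j$ of functions of $T_j$. The variables $Z_j=(T_j,\tilde A_j)$ thus remain independent, and $\phi$ is a function of $Z=(Z_j)_j$.

Let $S$ be the set of blocks in which $B_j$ was not replaced. It is independent of $Z$. Given $(S,Z_S)$, the candidate $b$ is independent of $Z$. Consequently
$$\mathrm{Cov}(\phi,\psi)=\mathrm{Cov}\big(\mathbb E[\phi\mid S,Z_S],\psi\big).$$
Write the orthogonal Hoeffding decomposition as $\phi=\sum_{I\subset[J]}\phi_I(Z_I)$. Then $\mathbb E[\phi\mid S,Z_S]=\sum_{I\subset S}\phi_I$, and the variance of this sum is
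$$\sum_{I\ne\emptyset}(1-g)^{|I|}\,\mathbb E\phi_I^2\le(1-g)\mathrm{Var}(\phi)\le\frac{1-g}4.$$
By Cauchy–Schwarz, $|\mathrm{Cov}(\phi,\psi)|\le\sqrt{1-g}/4\le1/4-g/8$. It follows that
$$\mathbb E[\phi\psi\mid X=x]\ge u_x/2-1/4+g/8.$$

**Conclusion.** Averaging over $x$ and using (3) gives $\mathbb P(s(b,X)\le s(a,X))\ge3g/32$. Together with (1) and (2), this shows that with probability at least $g/16$ all of the following hold: $\|a-p\|\le8g\rho$, $\|b-p\|\ge h/4$, and $b$ minimizes the score over $\{a,b\}$. Given $(p,a,b)$, the sample is i.i.d. from $p$. Some realization of $(p,a,b)$ is therefore the required instance. ∎

### A.2 Proof of Theorem 3

Let $q^*$ be a best candidate and let $\hat q$ be any minimizer of the score. We omit $X$ from the notation. Write $\tilde p_x=p_x+1/k$, so that $\sum_x\tilde p_x=2$.

**Part (a).** Put $\ell=\log(4k/\delta)$ and $z_x=(\hat p_x-p_x)/\tilde p_x$. By Bernstein's inequality, with probability $1-\delta/2$ we have $|\hat p_x-p_x|\le\sqrt{2p_x\ell/n}+\ell/n$ for all $x$. Since $\tilde p_x\ge\max\{2\sqrt{p_x/k},1/k\}$, this gives
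$$|z_x|\le\sqrt{k\ell/(2n)}+k\ell/n\le\tau/16.\tag{4}$$

For a candidate $q$, define
$$v_x=\frac{q_x-p_x}{\tilde p_x},\quad\bar v_x=\mathrm{clip}_{\tau/4}(v_x),\quad V_q=\sum_x\tilde p_x\bar v_x^2,\quad W_q=\sum_x\tilde p_x|v_x-\bar v_x|.$$
The substitution $u=\tilde p_x(1+w)$ yields
$$s_\tau(q)-s_\tau(p)=\sum_x\tilde p_x\int_0^{v_x}F_x(w)\,dw,\qquad F_x(w)=\mathrm{clip}_\tau\Big(-z_x+w\,\frac{1+z_x}{1+w}\Big).$$
The function $F_x$ is nondecreasing on $(-1,\infty)$. Under (4), for $|w|\le\tau/4$ the clipping is inactive and $(1+z_x)/(1+w)\ge1/2$. In particular, $F_x(\tau/4)\ge\tau/16$ and $F_x(-\tau/4)\le-\tau/16$. Splitting each integral at $\bar v_x$ gives
$$s_\tau(q)-s_\tau(p)\ge\frac{V_q}4+\frac{\tau W_q}{16}-N_q,\qquad N_q=\sum_x(\hat p_x-p_x)\bar v_x.\tag{5}$$

The inequality $e^t\le1+t+t^2$ for $|t|\le1$ implies $\mathbb Ee^{nN_q/8}\le e^{nV_q/64}$. By a union bound, with probability $1-\delta/2$ all candidates satisfy $N_q\le V_q/8+8\zeta_\delta^2$. Under (4) we also have $N_q\le\tau^2/32$. Thus $N_q\le V_q/8+8\xi^2$, where $\xi=\min\{\zeta_\delta,\tau\}$.

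The score is $\tau$-Lipschitz in $q$, so $s_\tau(\hat q)\le s_\tau(q^*)\le s_\tau(p)+\tau\gamma$. Combining this with (5),
$$V_{\hat q}/8+\tau W_{\hat q}/16\le\tau\gamma+8\xi^2.$$
Finally, by Cauchy–Schwarz and $\xi\le\tau$,
$$\|\hat q-p\|\le\sqrt{2V_{\hat q}}+W_{\hat q}\le4\sqrt{\tau\gamma}+12\xi+16\gamma+128\xi.$$

**Part (b).** Put $r_x=\sqrt{\tilde q_x/\tilde p_x}$ and $H_q=\sum_x(\sqrt{\tilde p_x}-\sqrt{\tilde q_x})^2$. Applying $\log t\le t-1$ twice,
$$\frac1n\log\mathbb E\,e^{-\frac n2(s_\infty(q)-s_\infty(p))}=\frac1k\sum_x\log r_x+\log\sum_xp_xr_x\le\sum_x\tilde p_x(r_x-1)=-\frac{H_q}2.$$
By Markov's inequality and a union bound, with probability $1-\delta/2$ every candidate satisfies
$$H_q\le s_\infty(q)-s_\infty(p)+2\zeta_\delta^2.\tag{6}$$

Next let $w_x=\max\{0,\log(\tilde p_x/\tilde q^*_x)\}\le\log(k+1)$. Since $\tilde q_x^*w_x\le(p_x-q_x^*)_+$, we have $\tilde p_xw_x\le\Lambda(p_x-q^*_x)_+$. Hence $\sum_x\tilde p_xw_x\le\Lambda\gamma/2$.

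Apply $e^t\le1+2t$ on $[0,1]$ to the variables $w_{X_i}/\Lambda$. This shows that with probability $1-\delta/2$,
$$\sum_x\hat p_xw_x\le2\sum_xp_xw_x+\Lambda\log(2/\delta)/n.$$
On this event,
$$s_\infty(\hat q)-s_\infty(p)\le s_\infty(q^*)-s_\infty(p)\le\sum_x\tilde y_xw_x\le\Lambda\big(\gamma+\log(2/\delta)/n\big).$$
Cauchy–Schwarz gives $\|\hat q-p\|^2\le8H_{\hat q}$, and (6) completes the proof. ∎

### A.3 Proof of Proposition 2 and Theorem 4

Identify a distribution on $\{\pm1\}$ with its mean $t$. The $\ell_1$ distance is then $|t-t'|$. Set
$$r=\lceil D\sqrt{2/g}\,\rceil\le3D/\sqrt g,\qquad h=\frac\rho{2r},\qquad\mathcal V=\{ih:i\in\mathbb Z,\ |i|<r\}.$$
Let $\pi$ be the distribution on $\mathcal V$ with $\pi(ih)=(r-|i|)/r^2$. Below, $\delta_t$ denotes a point mass.

**Matching moments.** Bernstein's polynomial inequality states that a polynomial $P$ of degree at most $D$ satisfies
$$|P'(t)|\le D(R^2-t^2)^{-1/2}\max_{[-R,R]}|P|\qquad\text{for }|t|<R.$$
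Apply it to $P$ with $R=\rho$, and then to $P'$ with $R=3\rho/4$. If $|P|\le1$ on $[-\rho,\rho]$, this gives $|P''|\le3D^2/\rho^2$ on $[-\rho/2,\rho/2]$. Thus, for $v\in\mathcal V$,
$$\big|\tfrac12P(v+h)+\tfrac12P(v-h)-P(v)\big|\le D^2/r^2.$$

The dual unit ball of this finite-dimensional polynomial space is the convex hull of the signed evaluations at points of $[-\rho,\rho]$. Hence there is a finitely supported signed measure $\nu_v$ on $[-\rho,\rho]$, with $\|\nu_v\|\le D^2/r^2$, such that
$$\omega_v=\tfrac12\delta_{v+h}+\tfrac12\delta_{v-h}-\delta_v-\nu_v$$
annihilates all polynomials of degree at most $D$. The average $\bar\omega=\sum_v\pi(v)\omega_v$ does so too. Since $\pi$ is triangular,
$$\sum_v\pi(v)\big(\tfrac12\delta_{v+h}+\tfrac12\delta_{v-h}-\delta_v\big)=r^{-2}\big(\tfrac12\delta_{rh}+\tfrac12\delta_{-rh}-\delta_0\big).$$
Therefore $\|\bar\omega\|\le(D^2+2)/r^2$.

**A common truth.** Define a signed measure on $\mathcal V\times[-\rho,\rho]$ by $E(v,\cdot)=\pi(v)(\nu_v+\bar\omega)$. It has total mass zero. Its positive and negative parts $E_\pm$ therefore have the same mass $\beta\le(D^2+1)/r^2\le g$. Define two probability measures by
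$$\mu_A(v,\cdot)=\frac{\pi(v)\delta_v+E_+(v,\cdot)}{1+\beta},\qquad\mu_B(v,\cdot)=\frac{\frac12\pi(v)(\delta_{v+h}+\delta_{v-h})+E_-(v,\cdot)}{1+\beta}.$$
Their difference is
$$(\mu_B-\mu_A)(v,\cdot)=\frac{\pi(v)(\omega_v-\bar\omega)}{1+\beta}.\tag{7}$$

The sum of (7) over $v$ is zero, so $\mu_A$ and $\mu_B$ have the same second marginal. Draw $T$ from this marginal. Then draw $A$ and $B$ independently given $T$, so that $(A,T)\sim\mu_A$ and $(B,T)\sim\mu_B$. We have $\mathbb P(A\ne T)\le\beta\le g$ and $\mathbb P(|B-T|=h)\ge1/(1+\beta)$. All values lie in $[-\rho,\rho]$, so conditions 1 and 2 hold.

**Indistinguishability.** The block indices of the samples are independent of the triples. Conditionally on these indices, the blocks are independent.

Suppose that a block receives $N$ samples $\xi\in\{\pm1\}^N$. Their likelihood is
$$2^{-N}\prod_{i=1}^N(1+t\xi_i)=2^{-N}\sum_{I\subset[N]}t^{|I|}\prod_{i\in I}\xi_i.$$
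Integration against (7) removes all terms with $|I|\le D$. By Cauchy–Schwarz and Parseval's identity, the $\ell_1$ norm in $\xi$ of what remains is at most
$$\|(\mu_B-\mu_A)(v,\cdot)\|\,\Gamma_N^{1/2},\qquad\Gamma_N=\sum_{i>D}\binom Ni\rho^{2i}.$$
Summing over $v$ shows that $(A,\xi)$ and $(B,\xi)$ are within $\Gamma_N^{1/2}$ in total variation.

Now $N\sim\mathrm{Bin}(n,1/J)$, so $\mathbb E\binom Ni\le(n/J)^i$. Also $\rho^2n/J\le1/4$, because $J\ge k/3$. Hence $\mathbb E\Gamma_N\le4^{-D}$. Summing over the blocks, the distance in condition 3 is at most $J2^{-D}\le1/(2k)\le g/16$.

Finally, $g\ge100(\log k)/k$ gives $(8/g)\log(64/g)\le0.08k\le J$, which is condition 4. This proves Proposition 2. Theorem 4 follows from Proposition 1. ∎

### A.4 Proof of Proposition 3 and Theorem 5

The symbols of a block are the strings in $\{\pm1\}^L$. For a word $w$ of length less than $L$ and a number $z\in[-1,1]$, define a distribution $Q_{w,z}$ as follows. The string begins with $w$, its next letter has mean $z$, and its remaining letters are independent and uniform. Let
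$$\mathcal V=\{Q_{w,z}:\ |w|<L,\ z\in h\mathbb Z\cap(-1,1)\},\qquad h=1/r.$$
These distributions are distinct, and none is a point mass. At $z=\pm1$, the distribution $Q_{w,z}$ equals $Q_{w\pm,0}$ if $|w|<L-1$, and it is a point mass otherwise.

Consider the Markov chain that starts at the uniform distribution $v_0=Q_{\emptyset,0}$. It moves from $Q_{w,z}\in\mathcal V$ to $Q_{w,z\pm h}$ with equal probabilities, and it stops at a point mass. Since $Q_{w,z}$ is affine in $z$, the chain is a martingale, and each step has $\ell_1$ length $h$. Each letter takes $r^2$ steps on average. The chain thus stops after $Lr^2$ steps on average, and by symmetry it stops at a uniformly random point mass.

Let $G(v)$ be the expected number of visits to $v\in\mathcal V$. Draw $B$ from $G/(Lr^2)$, and let $T$ be one step of the chain from $B$. Put $A=T$ if $T\in\mathcal V$, and $A=v_0$ otherwise. Counting entrances into each state gives
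$$\mathbb P(T=v)=\frac{G(v)-\mathbf 1\{v=v_0\}}{Lr^2}\ \text{ for }v\in\mathcal V,\qquad\mathbb P(T=\delta_y)=\frac{2^{-L}}{Lr^2}\ \text{ for each string }y.$$
It follows that $\mathbb P(A\ne T)=1/(Lr^2)\le g$, and that $A$ and $B$ have the same law. The average of the point masses is $v_0$, so $\mathbb E[T\mid A]=A$. The martingale property gives $\mathbb E[T\mid B]=B$. Conditions 1, 2 and 4 hold.

For a single sample $\xi$ from $T$,
$$\mathbb P(A=v,\xi=y)=\mathbb P(A=v)\,v(y)=\mathbb P(B=v,\xi=y).$$
The two laws in condition 3 therefore agree on the event that no block receives two samples. Its complement has probability at most $n^2/(2J)\le g/16$. This proves Proposition 3.

For Theorem 5, take
$$g=\gamma/8,\qquad J=\lfloor\sqrt k\rfloor,\qquad L=\lfloor\tfrac12\log_2k\rfloor,\qquad r=\lceil(gL)^{-1/2}\rceil.$$
The hypotheses of Proposition 3 hold when $C$ is large enough. Since $h\ge\frac12\min\{1,\sqrt{gL}\}$, Proposition 1 gives the claim. ∎

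### A.5 Proof of Corollaries 1 and 2

**Corollary 1(a), lower bound.** A single candidate at distance $\gamma$ shows that $\mathcal R\ge\gamma$. Fact 1 gives $\mathcal R\gtrsim\min\{1,\zeta\}$. For the remaining term, take $\rho$ from Theorem 4 and put $g=\gamma/(8\rho)$.

- If $g>1/4$, then $\sqrt{\gamma\rho}\le\gamma$.
- If $g<100(\log k)/k$, then $\sqrt{\gamma\rho}\lesssim\sqrt{(\log k)/n}$.
- Otherwise Theorem 4 applies, with failure probability $g/16>1/k\ge\delta$.

In every case $\mathcal R\gtrsim\sqrt{\gamma\rho}/\log k$.

**Corollary 1(a), upper bound.** If $\tau\le1$, use Theorem 3(a). Otherwise $\eta\gtrsim1/\sqrt{\log(4k/\delta)}$. In that case use Theorem 3(b) when $\log M\le k$, and the trivial bound $\mathrm{err}\le2$ when $\log M>k$.

**Corollary 1(b).** Combine Theorem 3(b), Theorem 5 and Fact 1, noting that $k\ge n$.

**Corollary 2.** Apply Theorem 4 with $g=(384KD)^{-2}$, which is admissible for large $k$. The resulting instance has $K\,\mathrm{opt}\le8Kg\rho$, and $\mathrm{err}\ge16Kg\rho$ with probability at least $g/16$. For small $c$, the assumed guarantee therefore forces
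$$\varepsilon\ge8Kg\rho=2Kg\min\{1,\eta\}.$$
The bound on $\varepsilon$ ensures $\varepsilon<2Kg$. Hence $\eta\le\varepsilon/(2Kg)$, that is, $n\ge4K^2g^2k/\varepsilon^2$. ∎

### A.6 Proof of Theorem 6

We first strengthen Proposition 1.

**Proposition 4.** *Suppose that Assumption 1 holds. Put $\alpha=g/|\mathcal V|$ and assume $J\ge1000/\alpha$. Then every score has an instance with at most $e^{23/\alpha}$ candidates, $\mathrm{opt}\le8g\rho$ and $\mathbb P(\mathrm{err}\ge h/4)\ge0.3$.*

*Proof.* Keep the notation of Appendix A.1, and let $\mathcal B=\{x:u_x<1/4\}$. Compare the event $\{X\in\mathcal B,\ s(\cdot,X)\le\theta_X\}$ under the laws of $(a,X)$ and $(b,X)$. This gives $\mathbb P(X\in\mathcal B)/4\le g/16$, so $\mathbb P(X\in\mathcal B)\le1/16$.

Condition on $X=x\notin\mathcal B$, and let $\nu_j$ be the conditional law of $\tilde B_j$. The channel $\mathsf P$ from $T_j$ to $\tilde B_j$ is unchanged by the conditioning, and it satisfies $\mathsf P(v\mid t)\ge\alpha\ge\alpha\nu_j(v)$. We can therefore write
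$$\mathsf P=(1-\alpha)\mathsf P_j'+\alpha\nu_j,$$
where $\mathsf P'_j$ is a channel that also maps the conditional law of $T_j$ to $\nu_j$. So $b$ can be generated by applying the channels $\mathsf P'_j$ and then resampling each coordinate from $\nu_j$ with probability $\alpha$.

Let $R=\mathbb E[\psi\mid(T_j)_j,X=x]$. Jensen's inequality and Lemma 3 give
$$\mathbb E[\log R\mid X=x]\ge\alpha^{-1}\log u_x\ge-\alpha^{-1}\log4.$$
By Markov's inequality applied to $-\log R\ge0$, we have $R\ge4^{-16/\alpha}$ with conditional probability at least $15/16$.

Now let the class consist of $a$ and $\lceil3\cdot4^{16/\alpha}\rceil$ copies of $b$. Given $(T_j)_j$, these copies are drawn independently of each other and of $(a,X)$. The class has at most $e^{23/\alpha}$ members. When $R\ge4^{-16/\alpha}$, some copy has score at most $\theta_X$, except with probability $e^{-3}$. Since $\mathbb E\phi\ge1/2$, some copy is a minimizer with probability at least
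$$1/2-1/16-1/16-e^{-3}>0.32.$$
By (1) and (2), the probability that $a$ is too far from $p$, or that some copy is too close, is at most $g/64+e^{23/\alpha-J/32}<0.02$. Averaging over the prior gives the instance. ∎

For Theorem 6(a), apply Propositions 3 and 4 with $g=\gamma/8$, $r=1$ and $L=\lceil1/g\rceil$. Then $\alpha$ depends only on $\gamma$. All requirements on $J$ hold when $J$ is a large enough multiple of $n^2$, where the multiple depends on $\gamma$.

For Theorem 6(b), apply Propositions 2 and 4 with $g=(384KD)^{-2}$. Here $1/\alpha\le6Dg^{-3/2}\lesssim K^3\log^4k$, so $J\ge1000/\alpha$ for large $k$. The rest is the proof of Corollary 2. ∎

## B Proof of Results in Section 5

Write $Y_x=n\hat p_x$ for the count of symbol $x$.

### B.1 Proof of the Upper Bound in Theorem 7

If $k>n$, the bound is trivial. If $\log M\ge k$, it follows from $\mathbb E[\mathrm{err}]\le\gamma+2\mathbb E\|\hat p-p\|\le\gamma+2\eta$. We may thus assume $\log M<k\le n$.

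Let $\mathcal L(q)=\mathbb E\|q-\hat p\|$ and $d=\|q-p\|$. Apply Lemma 2 to each $Y_x$ and sum over $x$. Since $\sum_x\sqrt{\mathrm{Var}\,Y_x}\le n\eta$, Cauchy–Schwarz gives
$$\mathcal L(q)-\mathcal L(p)\ge\frac{d^2}{6(\eta+d)}-6\eta^2.\tag{8}$$

Changing one sample changes $\|q-\hat p\|$ by at most $2/n$. By the bounded differences inequality, this variable is sub-Gaussian with variance proxy $1/n$. Hence
$$Z=\max_{q\in\mathcal Q}\big|\|q-\hat p\|-\mathcal L(q)\big|\quad\text{satisfies}\quad\mathbb EZ\le\sqrt{2\log(2M)/n}\le2\zeta.$$

Every minimizer $\hat q$ satisfies $\mathcal L(\hat q)\le\mathcal L(q^*)+2Z\le\mathcal L(p)+\gamma+2Z$. Put $\Xi=\gamma+2Z+6\eta^2$. Then (8) gives $\mathrm{err}\le6\Xi+\sqrt{6\eta\Xi}$. Take expectations, and use Jensen's inequality together with $\zeta\le\eta\le1$. ∎

### B.2 Proof of the Lower Bound in Theorem 7

**Reductions.** The worst-case expected error is at least $\gamma$, and it is at least $c/\sqrt n$ by Fact 1. These two bounds suffice if $\min\{k,n/1000\}<8$.

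Otherwise, replace $k$ by the largest multiple of 4 not exceeding $\min\{k,n/1000\}$. This changes the claimed rate by at most a constant factor. We may also assume $\gamma\le\eta$, since otherwise the rate is of order $\gamma$. It remains to prove a lower bound of order $\sqrt{\eta\kappa}$, where
$$\kappa=\max\{\gamma,\zeta,\eta^2\}\in[\eta^2,\eta].$$

Split the alphabet into halves $I_1$ and $I_2$, each of $p$-mass $1/2$. Let $p_x=1/k$ on $I_2$.

**Step 1: an advantage on $I_1$.** We construct $p|_{I_1}$ and at most $M$ nonnegative vectors $r_0,r_1,\dots$ on $I_1$, each of mass $1/2$. They will satisfy $\|r_0-p|_{I_1}\|\le\gamma$, and for an absolute constant $c_1\in(0,1)$ the event
$$\mathcal G=\Big\{\min_{i\ge1}\|r_i-\hat p|_{I_1}\|\le\|r_0-\hat p|_{I_1}\|-c_1\kappa\Big\}$$
will have probability at least $c_1$.

*Case $\kappa=\gamma$.* Let $p|_{I_1}=r_1$ put mass $1/2$ on one symbol. Let $r_0$ move mass $\gamma/2$ from that symbol to another. With probability at least $1/2$, the first symbol has count at least $n/2$. In that event $r_1$ has advantage exactly $\gamma$.

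*Case $\kappa=\eta^2$.* Take $d=k/4-1\ge k/8$ pairs of symbols, each with masses $(\frac1{4n},\frac3{4n})$. Put the remaining mass on one further symbol. Let $r_0=p|_{I_1}$, and let $r_1$ change every pair to $(0,\frac1n)$.

A pair with counts $(Y,Y')$ gives $r_1$ the advantage
$$\frac1{2n}\big(\mathbf 1\{Y'\ge1\}-\mathbf 1\{Y\ge1\}\big).$$
Its mean is at least $\frac1{2n}(1-e^{-3/4}-\frac14)\ge\frac1{8n}$. The total advantage is at most $d/(2n)$ and has mean at least $d/(8n)$. It is therefore at least $d/(16n)\ge\eta^2/128$ with probability at least $1/8$.

*Case $\kappa=\zeta$.* Take $d=\min\{k/4,\lfloor\log_2M\rfloor\}$ pairs of symbols, each symbol of mass $1/(4d)$. Put $\mu=n/(4d)\ge1000$. For each subset of the pairs, form a vector by moving mass $\sqrt\mu/n$ from the second symbol to the first in every pair of the subset. The empty subset gives $r_0=p|_{I_1}$, and there are $2^d\le M$ vectors.

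Call a pair *good* if its counts satisfy $Y\ge\mu+\sqrt\mu$ and $Y'\le\mu-\sqrt\mu$. By Lemma 1, each of these two events has probability at least $0.1$. They are positively correlated, because the law of $Y'$ given $Y$ is stochastically decreasing in $Y$. Each pair is thus good with probability at least $0.01$.

With probability at least $1/200$, there are then at least $d/200$ good pairs. The vector indexed by the set of good pairs has advantage at least $(d/200)\cdot2\sqrt\mu/n\gtrsim\zeta$.

**Step 2: spending the advantage on $I_2$.** Put $\lambda=n/k$ and $c_2=c_1^2/6$. Let $\Delta=c_2\Delta_0$, where $\Delta_0=\lambda\sqrt{\eta\kappa}$. Then $1\le\Delta_0\le\lambda$ and $\eta^3\Delta_0^2=\kappa$.

Fix signs $(e_x)_{x\in I_2}$ that sum to zero. The candidates are
$$q_0=(r_0,\ p|_{I_2}),\qquad q_i=\big(r_i,\ (p_x+e_x\Delta/n)_{x\in I_2}\big)\quad(i\ge1).$$
We have $\|q_0-p\|\le\gamma$, and $\|q_i-p\|\ge c_2\sqrt{\eta\kappa}/2$ for $i\ge1$. Define
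$$U^\pm=\frac1n\sum_{x\in I_2}\big(|Y_x-\lambda\mp e_x\Delta|-|Y_x-\lambda|\big).$$
Here $U^+$ is the extra score of $q_i$ over $q_0$ on $I_2$. Moreover,
$$U^++U^-=\frac2n\sum_{x\in I_2}(\Delta-|Y_x-\lambda|)_+\ge0.$$

Lemma 1 gives $\mathbb P(|Y_x-\lambda|\le\Delta)\le(\Delta+1)\sqrt{2/\lambda}$. Hence
$$\mathbb E[U^++U^-]\le\sqrt2\,\eta^3\Delta(\Delta+1)\le3c_2\kappa.$$
By Markov's inequality, the event $\mathcal G\cap\{U^++U^-\le c_1\kappa\}$ has probability at least $c_1/2$.

Consider a permutation of $I_2$ that reverses all the signs. It preserves this event and the law of the sample, and it exchanges $U^+$ with $U^-$. Therefore, with probability at least $c_1/4$, both $\mathcal G$ and $U^+\le c_1\kappa/2$ hold. In that case $q_0$ is not a minimizer, so $\mathrm{err}\ge c_2\sqrt{\eta\kappa}/2$. ∎

## C Technical Lemmas

Let $\Phi$ be the standard normal distribution function.

**Lemma 1** (Berry–Esseen theorem; the constant follows from Shevtsova, 2011). *A binomial variable $Y$ with mean $\lambda$ and variance $\sigma^2>0$ satisfies*
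$$\sup_t\big|\mathbb P(Y\le t)-\Phi((t-\lambda)/\sigma)\big|\le\frac1{2\sigma}.$$

**Lemma 2.** *Let $Y$ be binomial with mean $\lambda$ and variance $\sigma^2$. Let $u\in\mathbb R$ and $\Delta=|u-\lambda|$. With the convention $0/0=0$,*
$$\mathbb E|Y-u|-\mathbb E|Y-\lambda|\ge\frac{\Delta^2}{6(\sigma+\Delta)}-6.$$

*Proof.* By Jensen's inequality, the left side is at least $\Delta-\sigma$. This suffices if $\sigma<6$.

Suppose that $\sigma\ge6$. The function $u\mapsto\mathbb E|Y-u|$ has derivative $2\mathbb P(Y\le u)-1$ almost everywhere. By Lemma 1 and the bound $2\Phi(z)-1\ge\frac23\min\{z,1\}$ for $z\ge0$, the left side is at least
$$\int_0^\Delta\big(2\Phi(t/\sigma)-1\big)\,dt-\frac\Delta\sigma\ \ge\ \frac13\min\Big\{\frac{\Delta^2}\sigma,\Delta\Big\}-\frac\Delta\sigma.$$
If $\Delta\ge\sigma$, this is at least $\Delta/6$. If $\Delta<\sigma$, the inequality $\Delta\le\Delta^2/6+3/2$ shows that it is at least $\Delta^2/(6\sigma)-1/4$. ∎

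**Lemma 3** (reverse hypercontractivity; Mossel et al., 2013). *Let $\nu=\bigotimes_j\nu_j$ be a product measure on a finite set, and let $\alpha\in(0,1)$. Let $N_\alpha f(y)$ be the expectation of $f$ after each coordinate of $y$ is independently resampled from $\nu_j$ with probability $\alpha$. Then every $f\ge0$ satisfies*
$$\mathbb E_\nu\log N_\alpha f\ge\alpha^{-1}\log\mathbb E_\nu f^\alpha.$$
*In particular, $\mathbb E_\nu\log N_\alpha\mathbf 1_V\ge\alpha^{-1}\log\nu(V)$ for every set $V$.*

This is their inequality $\|N_\alpha f\|_{b}\ge\|f\|_{a}$, valid for $b<a<1$ with $1-\alpha\le(1-a)/(1-b)$, taken at $a=\alpha$ and $b=0$.
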